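# How many covariates can the spatially weighted additive group lasso tolerate?

Claude

*Autonomous unpublished manuscript*

**Summary.** The spatially weighted group lasso of Nandy, Lim and Maiti expands each of $J$ candidate components in $m\asymp n^{\gamma}$ B-splines, and its theory requires $\log J=o(n/m^2)$. We determine how far this can be improved for the same estimator. Our benchmark has independent uniform covariates, finitely many fixed smooth components, Gaussian errors with short or moderately long memory, and a weight matrix that, like its inverse, has bounded absolute row sums. We obtain matching upper and lower bounds on the fitting error, and a rate optimal penalty. The error departs from the usual minimax rate once $\log J\gg n/m$. Exact selection in one step stops at $\log J\asymp n\sqrt{\log(m)/m}$. For homogeneous site configurations we find the sharp constant as a function of the spatial weight. The two-step adaptive method continues to work up to $\log J\asymp n\log(m)/\sqrt m$. Above a constant multiple of this level, with probability tending to 1, every true component is discarded, whatever the response, the weight matrix and the penalty.

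*Keywords*: Additive models; Group lasso; Lower bound; Phase transition; Spatial weight; Variable selection

## 1. Introduction

A common way to choose covariates in an additive regression is to expand each component in splines and to penalize the coefficients by groups. Huang *et al.* (2010) studied a two-step version, with a group lasso (GL) followed by an adaptive group lasso (AGL). With $n$ independent observations, $J$ covariates and $m$ B-splines per component, they bounded the squared GL error by $m\log(Jm)/n$ and allowed $\log J=o(n/m)$. Nandy *et al.* (2017) extended the method to spatially dependent errors by placing a spatial weight matrix in the loss. Their bound is $m^2\log(Jm)/n$ and they allow $\log J=o(n/m^2)$. They closed by asking for the actual rate of convergence and the optimal order of the penalty, noting that these are difficult to find even for independent data.

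More is known for other penalties. Ravikumar *et al.* (2009), Meier *et al.* (2009), Kato (2012) and Tan and Zhang (2019) penalize norms of the fitted functions rather than the raw coefficients. For independent errors and a fixed number of components, the minimax squared error is $(m+\log J)/n$ when $m$ matches the smoothness (Raskutti *et al.*, 2012). Consistent selection is possible when $\log J=o(n)$ (Comminges and Dalalyan, 2012). One might therefore expect a better analysis to carry the coefficient-penalized method to the same limits.

We show that the truth lies strictly between the existing guarantees and these limits. We work in a benchmark with independent uniform covariates, fixed non-zero components, dependent Gaussian errors and a well-conditioned weight, specified in assumption 1. Table 1 summarizes the findings. The positive results extend the range of $\log J$ in Huang *et al.* (2010) by a factor $\sqrt m\log m$ and that in Nandy *et al.* (2017) by $m^{3/2}\log m$, although under a more restrictive covariate design. The negative results show that no theorem covering this benchmark can go further.

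**Table 1.** Behaviour under assumption 1 with the best penalties ($\Lambda=n/\sqrt m$)

| *Size of* $\log J$ | *Squared fitting error of the GL* | *Exact selection by the GL* | *Exact selection by the AGL* |
|---|---|---|---|
| $O(n/m)$ | $\asymp(m+\log J)/n$ | Yes | Yes |
| $\gg n/m$ and $\ll\Lambda\sqrt{\log m}$ | Tends to 0, but $\gg\log(J)/n$ | Yes | Yes |
| $\gg\Lambda\sqrt{\log m}$ and $\ll\Lambda\log m$ | Tends to 0, but $\gg\log(J)/n$ | No | Yes |
| $\gg\Lambda\log m$ | No true component is fitted | No | No |

An informal calculation explains the last row. An irrelevant covariate has its values at $k$ specified sites in one knot interval with probability about $m^{-k}$. When $\log J$ is of order $k\log m$, the indicator of any $k$ sites is therefore available at about unit penalty. Fitting all $n$ sites in this way costs $n/k$, whereas a true component costs $\sqrt m$. The two costs meet at $k\asymp\Lambda$. Somewhat below this level the irrelevant covariates absorb only the largest errors, much like the outlier indicators of She and Owen (2011).

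Our proofs draw on several earlier ideas. Lecué and Mendelson (2017) made basis pursuit fail by constructing spiky columns whose convex hull contains the relevant column. Here such columns arise from uniform covariates and a standard basis. Dyer *et al.* (1992) and Guédon *et al.* (2019) described random convex hulls through large deviation probabilities, and lemma 1 is a statement of that kind. The lower bound on the error follows the division into noise barrier and penalty bias of Bellec (2018), and the selection proofs use the primal–dual witness of Wainwright (2009). The main new difficulty is that, for $\log J\gg n/m$, some covariates leave knot intervals empty and others overfill them, so uniform eigenvalue bounds are unavailable. We handle this by clipping the errors and by showing that no single irrelevant component can become large.

Section 2 describes the estimator and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in Appendix A.

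## 2. Method for selecting components

At sites $\mathbf s_1,\ldots,\mathbf s_n$ we observe

$$Y(\mathbf s_i)=\mu+\sum_{j=1}^J f_j(X_{ij})+\epsilon(\mathbf s_i),\qquad X_{ij}=X_j(\mathbf s_i)\in[0,1].\tag{1}$$

Only $f_1,\ldots,f_q$ are non-zero, and $J\ge q+2$. We call the covariates with $j>q$ *null*.

Let $B=(B_1,\ldots,B_m)'$ be the normalized B-splines of degree $p$ with equally spaced simple interior knots and boundary knots of multiplicity $p+1$. Put $\tilde B=B-\int_0^1B$. Let $\mathbb B_j$ have rows $\tilde B(X_{ij})'$ and let $\mathbb B=(\mathbb B_1,\ldots,\mathbb B_J)$. For a positive definite spatial weight matrix $\Sigma_{\rm W}$, write

$$W=\Sigma_{\rm W}^{-1},\qquad \Pi=I-\mathbf 1\mathbf 1'/n,\qquad V=\Pi W\Pi.$$

The objective function of Nandy *et al.* (2017), their equation (6), is

$$Q(\beta)=(Y-\mathbb B\beta)'V(Y-\mathbb B\beta)+\lambda\sum_{j=1}^J\psi_j\|\beta_j\|,\tag{2}$$

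where $\|\cdot\|$ is the Euclidean norm. A GL solution $\hat\beta$ minimizes $Q$ with $\psi_j=1$. An AGL solution minimizes $Q$ with a second penalty $\lambda_2$ and $\psi_j=1/\|\hat\beta_j\|$, so components dropped in the first step stay out. Our statements hold for every choice of minimizer.

The centred GL components are $\hat f_j=\hat\beta_j'\tilde B$. Let $\mathbf f_j=(f_j(X_{ij}))_{i\le n}$ and $\mathbf f=\sum_j\mathbf f_j$. We measure the fitting error and the total component error by

$$R=n^{-1/2}\|\Pi(\mathbb B\hat\beta-\mathbf f)\|,\qquad S=\sum_{j=1}^J\|\hat f_j-f_j\|_2,$$

where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. Throughout, the GL penalty is written as

$$\lambda=2a\Lambda,\qquad \Lambda=n/\sqrt m .$$

## 3. Main theoretical results

We abbreviate 'with probability tending to 1' to w.h.p.

*Assumption 1.* The following conditions hold for a constant $M$.

(a) The number $q\ge1$ and the non-zero functions $f_1,\ldots,f_q$ are fixed. Each integrates to 0 and is Hölder smooth of order $\tau>1$.

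(b) The degree $p\ge\tau-1$ is fixed, and $m\asymp n^\gamma$ with $\gamma=1/(2\tau+1)$.

(c) The $X_{ij}$ are independent, uniform on $[0,1]$ and independent of the errors.

(d) The error vector $\epsilon$ is $N(0,\Sigma_{\rm T})$, with variances in $[1/M,M]$ and largest eigenvalue $\|\Sigma_{\rm T}\|\le Mn^{5/6}$.

(e) The matrix $\Sigma_{\rm W}$ is non-random, and the absolute row sums of $\Sigma_{\rm W}$ and $W$ are at most $M$.

Part (b) is the spline dimension prescribed by Huang *et al.* (2010) and Nandy *et al.* (2017). Part (c) excludes concurvity, so failures cannot be blamed on dependence between covariates. Part (d) needs no stationarity and allows long memory. Part (e) strengthens a bound on the condition number. It holds for the identity and, by diagonal dominance, for Gaussian weights of sufficiently short range on separated sites.

Put $L=\log(J-q)$, which differs from $\log J$ by a bounded amount, and define

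$$\ell=\log\Big(e+\frac{Lm}{n}\Big),\qquad \omega=\frac{L}{\ell\Lambda},\qquad t_*^2=\min\Big\{\ell,\ \log\Big(e+\frac1\omega\Big)\Big\},\qquad r_n=\sqrt{\frac{m+L}{n}}+\omega t_* .\tag{3}$$

Also put $\bar w=\operatorname{tr}(W)/n$ and $a_*=\bar w\min_{j\le q}\|f_j\|_2$. Both are bounded away from 0 and $\infty$.

*Theorem 1.* Suppose that assumption 1 holds and $L\le C_0\Lambda\log m$ for a constant $C_0$. There are positive constants $c$, $C$ and $K$ such that, w.h.p.,

(a) for all $a$ with $Kr_n\le a\le a_*/2$,
$$R+S\le Ca,\qquad \min_{j\le q}\|\hat f_j\|_2\ge c;$$

(b) for all $a>0$,
$$R\ge c\min(1,r_n+a),\qquad S\ge c\min(1,r_n+a)-C\sqrt{m/n}.$$

We have $r_n\to0$ exactly when $L=o(\Lambda\log m)$. In that range the smallest fitting error is of order $r_n$, and it is attained by $\lambda=2Kr_n\Lambda$. Part (b) is simultaneous in $a$, so it also covers penalties chosen from the data.

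The spatial structure enters the next result through $\sigma_i^2=(W\Sigma_{\rm T}W)_{ii}$. Let $\sigma_+$ be the $\lceil\Lambda/\log n\rceil$th largest of the $\sigma_i$, and let $\sigma_-$ be the $\lceil n/\log n\rceil$th largest.

*Theorem 2.* Suppose that assumption 1 holds and fix $\delta\in(0,1)$.

(a) If $L\le(1-\delta)(a_*/\sigma_+)\Lambda\sqrt{\log m}$, then w.h.p. the GL with $a=(1-\delta/2)a_*$ selects exactly $\{1,\ldots,q\}$.

(b) If $L\ge(1+\delta)(a_*/\sigma_-)\Lambda\sqrt{\log m}$, then w.h.p. there is no $\lambda>0$ for which the GL selects exactly $\{1,\ldots,q\}$.

If a fixed positive fraction of the sites attain $\sigma=\max_i\sigma_i$, then $\sigma_+=\sigma_-=\sigma$. The threshold is then sharp, at

$$\log J\sim\frac{\operatorname{tr}(W)}{\sigma}\,\min_{j\le q}\|f_j\|_2\,\sqrt{\frac{\log m}{m}}.\tag{4}$$

The adaptive step gains a further factor of order $\sqrt{\log m}$.

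*Theorem 3.* Suppose that assumption 1 holds and fix a constant $a>0$ with $a\le a_*/2$ for all $n$. There is a $c_0>0$ such that, if $L\le c_0\Lambda\log m$, then w.h.p. the AGL with $\lambda=2a\Lambda$ and $\lambda_2=2n/\log n$ selects exactly $\{1,\ldots,q\}$.

The last theorem shows that this order is final. It makes no assumption about the response or the weight, and it permits spatially dependent covariates. Its condition on the covariates is implied by assumption 1, part (c).

*Theorem 4.* Let $q$ be fixed and let assumption 1, part (b), hold with $\tau>1$. Suppose that the conditional density of each $X_{ij}$ given $X_{1j},\ldots,X_{i-1,j}$ lies in $[1/M,M]$ on $[0,1]$, and that the null covariate fields are mutually independent. There is a constant $C_1$ such that, if $L\ge C_1\Lambda\log m$, then w.h.p. the covariates have the following property. For every $Y\in\mathbb R^n$, every positive definite $\Sigma_{\rm W}$ and every $\lambda>0$, every GL solution has

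$$\hat\beta_1=\cdots=\hat\beta_q=0.$$

The AGL then also omits all of the first $q$ components.

Under assumption 1, theorems 1 and 4 together show that some choice of penalty makes $S\to0$ in probability if and only if $\log J=o\{n\log(m)/\sqrt m\}$.

### 3.1. Consequences for the penalty parameter

When $L=O(n/m)$, the penalty given by theorem 1 has order $\sqrt{n+nL/m}$. Nandy *et al.* (2017) take $\lambda\asymp\sqrt{nm\log(Jm)}$, which corresponds to $a\asymp m\sqrt{\log(Jm)/n}$. Provided that this tends to 0, theorem 1 gives $R^2\asymp m^2\log(Jm)/n$.

Their rate is therefore exact for their penalty, but it is equally exact for independent errors. In our benchmark the extra factor $m$ is caused by the size of the penalty, and spatial dependence affects only the constants. That long memory need not change the rate under an independent random design is known in low dimensions (Yang, 2001).

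## 4. Examples

### 4.1. Twice-differentiable components

For $\tau=2$ we have $m\asymp n^{1/5}$. Nandy *et al.* (2017) allow $\log J=o(n^{3/5})$, and Huang *et al.* (2010) allow $o(n^{4/5})$ for independent errors. Under assumption 1, the limits for exact selection are of order $n^{9/10}\sqrt{\log n}$ in one step and $n^{9/10}\log n$ in two steps.

If $\log J=n^b$ with $4/5<b<9/10$, the best squared fitting error is of order $n^{2b-9/5}/\log n$. This exceeds the minimax rate for independent errors, $n^{b-1}$, by a power of $n$.

### 4.2. The true covariance need not be the best weight

By expression (4), the weight matters through $\bar w/\sigma$. Suppose that $\Sigma_{\rm T}$ itself satisfies assumption 1, part (e). For stationary covariances and weights on a lattice wrapped on a torus, all the $\sigma_i$ are equal. The inequality

$$\operatorname{tr}(W)^2\le\operatorname{tr}(W\Sigma_{\rm T}W)\operatorname{tr}(\Sigma_{\rm T}^{-1})$$

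then shows that $\Sigma_{\rm W}=\Sigma_{\rm T}$ is the best stationary weight.

This fails for irregular sites. Take unit variances and a compactly supported stationary correlation function. Place a fraction $\pi$ of the sites in isolated pairs with correlation $\sqrt{1-\pi}$, and isolate all other sites. The identity weight has $\bar w/\sigma=1$. The true covariance has $\bar w=2-\pi$ and $\sigma=\pi^{-1/2}$, so

$$\bar w/\sigma=(2-\pi)\sqrt\pi .$$

This is 0.59 when the correlation is 0.95, and it tends to 0 with $\pi$. Thus weighting by the true covariance can lower the threshold for $\log J$ by an arbitrarily large factor.

## 5. Discussion

The thresholds belong to the procedure with its prescribed spline dimension, and not to the selection problem. Under assumption 1, Hoeffding's inequality shows that marginal screening against a sufficiently large fixed number of cosines succeeds whenever $\log J=o(n)$. The GL fails earlier because the penalty in equation (2) takes no account of how many observations a basis function covers. This adds to the case made by Simon and Tibshirani (2012) for standardizing groups. The thresholds themselves involve values of $J$ far beyond those met in practice, whereas Section 3.1 applies to ordinary values.

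Some questions remain. Theorems 3 and 4 match in order, but we have not found the constant for the two-step method, nor its exact estimation error. The positive results assume independent uniform covariates and use penalties that depend on unknown constants. The lower bounds in theorem 1 concern $R$ and $S$, and not the error of each component separately.

## Appendix A: Proofs of theorems

Constants $c$ and $C$ may change from line to line, and inequalities are asserted for large $n$. Cases that depend on the size of $L$ are treated along subsequences. Until Appendix A.4, assumption 1 holds and $L\le C_0\Lambda\log m$; theorem 2, part (b), will be reduced to this range.

Note that $m^3=o(n)$ and $m^{-\tau}\asymp\sqrt{m/n}$. Put

$$\xi=Lm/n,\qquad \kappa=\sqrt{(m+L)/n}+\omega\le r_n.$$

The quantity $\omega=\xi/(\ell\sqrt m)$ increases with $\xi$, so $\omega\le2C_0$ and $r_n\le C$. Since $\sqrt{L/n}=\omega\ell/\sqrt\xi$,

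$$t_*\asymp1,\ \ r_n\asymp\sqrt{(m+L)/n}\quad\text{if }\xi\le1;\qquad \kappa\asymp\omega,\ \ r_n\asymp\omega t_*\quad\text{if }\xi>1.\tag{5}$$

We use the following standard facts about B-splines (de Boor, 2001; Schumaker, 2007).

- They are non-negative and sum to 1, at most $p+1$ are non-zero at any point, and their supports have length at most $C/m$.
- All but $2p$ of them have integral $1/(m-p)$, and $B_1(x)=B_m(1-x)=\{1-(m-p)x\}_+^p$.
- For all $b$, $m\|b'B\|_2^2\asymp\|b\|^2$ and $\|b\|_\infty\le C\|b'B\|_\infty$.
- Each $f_j$ is uniformly within $Cm^{-\tau}$ of a spline.

For a unit vector $b$ put $h_b=b'\tilde B$. With $H=1+Cm^{-1/2}$ we then have

$$c\le\|\tilde B(x)\|\le H,\qquad \int h_b=0,\qquad\int h_b^2\le C/m .$$

Apply Bernstein's inequality to the number of observations in each support. The squared norm of a matrix is at most the product of its largest absolute row sum and column sum. Hence, w.h.p.,

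$$\max_{j\le q}\|\mathbb B_j\|^2\le Cn/m,\qquad\max_{j\le J}\|\mathbb B_j\|^2\le C(n/m+L),\tag{6}$$

and for $j\le q$ the absolute column sums of $\mathbb B_j$ are at most $Cn/m$.

Write $z=V\epsilon$, $\|v\|_V^2=v'Vv$ and $\theta=\beta/\sqrt m$, and similarly for $\hat\theta$, $\tilde\theta$ and $\theta^*$. The absolute row sums of $V$ are at most $4M$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[1/M,M]$.

If $\lambda\psi_j=2a_j\Lambda$, then $\beta$ minimizes $Q$ if and only if $v=V(Y-\mathbb B\beta)$ satisfies

$$\|\mathbb B_j'v\|\le a_j\Lambda,\qquad \|\beta_j\|\,\mathbb B_j'v=a_j\Lambda\,\beta_j\qquad\text{for all }j.\tag{7}$$

All minimizers share the same $v$, so a strict inequality for some $j$ forces $\beta_j=0$ in all of them. Since $\mathbb B_j\mathbf 1=0$, minimizers have $\beta_j\perp\mathbf 1$. We write $\hat v$ for the vector $v$ of the GL.

The null covariates act through

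$$N(v)=\max_{j>q}\|\mathbb B_j'v\| .$$

Let $\mathrm{KL}(\nu)$ be the Kullback–Leibler divergence of a law $\nu$ from the uniform law. We compare $N$ with the deterministic seminorm

$$\Psi_x(v)=\sup\Big\{\sum_{i=1}^n v_i\int h_b\,d\nu_i:\ \|b\|=1,\ \sum_{i=1}^n\mathrm{KL}(\nu_i)\le x\Big\}.$$

Both $N(v)$ and $\Psi_x(v)$ are at most $2\|v\|_1$. Setting co-ordinates of $v$ to 0 cannot increase $\Psi_x(v)$, because the corresponding $\nu_i$ may be taken uniform. Mixing each $\nu_i$ with the uniform law shows that $\Psi_{ux}\le u\Psi_x$ for $u\ge1$.

*Lemma 1.*

(a) For non-random $v$ and $0<\eta<1$, with probability at least $1-3^{-m}$,
$$N(v)\le(1-\eta)^{-1}\Psi_x(v),\qquad x=L+m\log(9/\eta).$$

(b) If $0<\eta\le\frac12$ and $\eta L/\log n\to\infty$, then w.h.p., for all $v\in\mathbb R^n$,
$$N(v)\ge(1-\eta)\Psi_L(v)-C\eta^{-1/2}\|v\| .$$

*Proof.* Let $Z=\sum_iv_ih_b(U_i)$ with independent uniform $U_i$.

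For part (a) we use a conditioning argument of Csiszár (1984). Suppose that $\mathbb P\{Z>\Psi_x(v)\}>e^{-x}$. The law of $(U_i)$ given this event has divergence less than $x$, so its marginals satisfy $\sum_i\mathrm{KL}(\nu_i)\le x$. Its mean of $Z$ exceeds $\Psi_x(v)$, which contradicts the definition of $\Psi_x$. Now take a union bound over the $e^L$ null covariates and over an $\eta$-net of at most $(3/\eta)^m$ unit vectors $b$.

For part (b), fix $v$ with $\|v\|=1$ and choose $b$ and $(\nu_i)$ within 1 of the supremum $\Psi_L(v)$. Let $\nu$ be the product of the laws $(1-\eta)\nu_i+\eta\,\text{uniform}$. Then $\mathrm{KL}(\nu)\le(1-\eta)L$. By Chebyshev's inequality, the event

$$E=\{Z\ge(1-\eta)\Psi_L(v)-1-\sqrt{8/\eta}\}$$

has $\nu(E)\ge1-\eta/2$. The data processing inequality $\nu(E)\log\{1/\mathbb P(E)\}\le\mathrm{KL}(\nu)+\log2$ gives $\mathbb P(E)\ge e^{-(1-\eta/2)L}/4$. The probability that no null covariate realizes $E$ is thus at most $\exp(-e^{\eta L/2}/4)$.

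Take a union bound over a $1/n$-net of at most $(3n)^n$ unit vectors $v$. The result extends to all $v$, because $N$ and $\Psi_L$ are homogeneous and $2\sqrt n$-Lipschitz. ∎

*Lemma 2.* Let $\phi(u)=e^u-1-u$.

(a) For $\alpha,x>0$,
$$\Psi_x(v)\le\alpha^{-1}\Big\{x+Cm^{-1}\sum_i\phi(\alpha H|v_i|)\Big\}.$$

(b) If $v$ is independent of the null covariates, then w.h.p. $N(v)\le C\kappa\Lambda\|v\|_\infty$. If also $\sum_i\exp(v_i^2/A^2)\le2n$ w.h.p. for a constant $A$, then w.h.p.
$$N(v)\le C\{\sqrt{(m+L)/n}+\omega\sqrt\ell\}\Lambda .$$

(c) Let $0<\zeta<1$ and let $v_i\ge0$ on a set $I$ of $k$ sites. If $0<x\le k/2$ and $x\log\{1+2xm/(\zeta k)\}\le L$, then
$$\Psi_L(v)\ge(1-p\zeta-C/m)\,\frac xk\sum_{i\in I}v_i .$$

*Proof.* Part (a) follows from $\int g\,d\nu\le\mathrm{KL}(\nu)+\log\int e^g$ and $\int e^{uh_b}\le1+H^{-2}\phi(|u|H)\int h_b^2$.

For part (b), lemma 1 gives $N(v)\le2\Psi_x(v)$ w.h.p., with $x=L+3m$. In the first claim we may take $\|v\|_\infty=1$.

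- If $\xi\le1$, choose $\alpha=\sqrt{xm/n}\le2$. In both claims $\sum_i\phi(\alpha H|v_i|)\le Cn\alpha^2$, so $\Psi_x(v)\le C\Lambda\sqrt{x/n}$.
- If $\xi>1$, choose $\alpha=\ell/H$ for the first claim and $\alpha=2\sqrt\ell/(AH)$ for the second. In the latter case $\alpha H|v_i|\le\ell+v_i^2/A^2$. In both cases $\sum_i\phi(\alpha H|v_i|)\le2ne^\ell\le CLm$, so $\Psi_x(v)\le CL/\alpha$.

For part (c), let $b$ be the first co-ordinate vector, $\pi=x/k$ and $F=[0,\zeta/m]$. On $F$ we have $h_b\ge1-p\zeta-C/m$. For $i\in I$ give $\nu_i$ the density $g=1-\pi+\pi1_F/|F|$, and let the other $\nu_i$ be uniform. Bounding the divergence by its symmetrized version gives

$$\mathrm{KL}(\nu_i)\le\int(g-1)\log\frac g{1-\pi}\le\pi\log(1+2\pi m/\zeta).$$

These laws are therefore admissible in $\Psi_L$, and they give the stated value. ∎

*Lemma 3.*

(a) Uniformly in $i$, $\operatorname{sd}(z_i)=\sigma_i+o(1)$ and $\sigma_i\le C$. At least $cn$ of the $\sigma_i$ exceed $c$.

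(b) For a constant $A$, w.h.p. $\sum_i\exp(z_i^2/A^2)\le2n$ and $\|\Pi Y\|_\infty\le\log n$.

(c) If $t$ is non-random and $k=\sum_i\mathbb P(z_i\ge t+1)\ge\Lambda$, then w.h.p. at least $k/2$ co-ordinates of $z$ exceed $t$.

(d) If $v$ is a function of $\epsilon$, then w.h.p. $\|\mathbb B_j'v\|\asymp\|v\|$ for $j\le q$. Also $\|z\|\asymp\sqrt n$ w.h.p.

*Proof.* We have

$$W\epsilon-z=(\mathbf 1'\epsilon/n)W\mathbf 1+(\mathbf 1'W\Pi\epsilon/n)\mathbf 1,$$

and both scalar factors have variance $O(n^{-1/6})$. Moreover $\sigma_i\le M^{3/2}$ and $\sum_i\sigma_i^2\ge n/M^3$. This proves part (a).

The Gaussian Poincaré inequality gives

$$\operatorname{var}\Big\{\sum_ig(z_i)\Big\}\le Cn^{5/6}\sum_i\mathbb E\,g'(z_i)^2 .$$

Taking $g(u)=\exp(u^2/A^2)$ with $A$ large proves the first claim of part (b). The second is a Gaussian union bound.

For part (c), take $g(u)=\min\{1,(u-t)_+\}^2$, for which $g'^2\le4g$. The sum has mean at least $k\gg n^{5/6}$ and variance at most $Cn^{5/6}$ times its mean, so Chebyshev's inequality applies.

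For part (d), condition on $v$ and expand $\|\mathbb B_j'v\|^2$. The diagonal terms sum to $\sum_iv_i^2\|\tilde B(X_{ij})\|^2\asymp\|v\|^2$. The other terms have mean 0 and total variance at most $2\|v\|^4\|\operatorname{cov}\{B(U)\}\|_{\rm F}^2\le C\|v\|^4/m$. The last claim follows from parts (a)–(c) with $t=1$. ∎

The next lemma describes the fit that uses only the true covariates. Let $z^\circ\perp\mathbf 1$ be a function of $\epsilon$ with $\|z^\circ\|\le\|z\|$, and put

$$\tilde Q(\beta)=\|\mathbf f-\mathbb B\beta\|_V^2-2z^{\circ\prime}\mathbb B\beta+2\Lambda\sum_ja_j\|\beta_j\|.$$

For $z^\circ=z$ this is $Q$ up to a constant. Let $\tilde\beta$ minimize $\tilde Q$ subject to $\beta_j=0$ for $j>q$, and put $\tilde v=z^\circ+V(\mathbf f-\mathbb B\tilde\beta)$. The pair $(\tilde\beta,\tilde v)$ satisfies condition (7) for $j\le q$.

*Lemma 4.* There are non-random $\beta_j^*\perp\mathbf 1$ with $\|f_j-\beta_j^{*\prime}\tilde B\|_\infty\le Cm^{-\tau}$ and $\|\theta_j^*\|\to\|f_j\|_2$, for which the following holds. Put

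$$c_j=\{1-a_j/(\bar w\|\theta_j^*\|)\}_+,\qquad \bar a=\min(1,\max_{j\le q}a_j),\qquad\chi=\bar am^{-1/2}+\sqrt{m/n}.$$

Then w.h.p., uniformly in $a_1,\ldots,a_q>0$, the minimizer $\tilde\beta$ is unique and

(a) $\|\tilde\theta_j-c_j\theta_j^*\|\le C\chi$ for $j\le q$;

(b) $\tilde v=z^\circ+\sum_{j\le q}(1-c_j)V\mathbf f_j+\mathbf e$ with $\|\mathbf e\|\le C\sqrt n\,\chi$;

(c) $\tilde\beta_j\ne0$ implies that $a_j\le\bar w\|f_j\|_2+o(1)$;

(d) $N(\tilde v)\le N(z^\circ)+\{C\kappa+o(\bar a)\}\Lambda$.

*Proof.* Let $\Gamma=m\operatorname{cov}\{B(U)\}$. By stability of the basis, its eigenvalues on $\mathbf 1^\perp$ lie in $[c,C]$.

Choose $b$ with $\|f_j-b'B\|_\infty\le Cm^{-\tau}$, and choose a point $x_l$ in the support of each $B_l$. As $f_j$ is Lipschitz, $\sum_lf_j(x_l)B_l$ is uniformly within $C/m$ of $f_j$. Hence $b_l=f_j(x_l)+O(1/m)$. It follows that

$$(\Gamma b)_l=m\int B_l\,b'\tilde B=b_l+O(1/m),$$

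except for $2p$ indices where the error is $O(1)$. Let $\beta_j^*$ be the projection of $b$ on $\mathbf 1^\perp$. Then $\|\Gamma\theta_j^*-\theta_j^*\|\le Cm^{-1/2}$ and $\theta_j^{*\prime}\Gamma\theta_j^*\to\|f_j\|_2^2$. This gives the stated properties of $\beta_j^*$.

Let $\mathbb B_*=(\mathbb B_1,\ldots,\mathbb B_q)$ and $G=(m/n)\mathbb B_*'V\mathbb B_*$. The rows of $\mathbb B_*$ are independent, centred and bounded in norm. Therefore

$$\mathbb EG=\{\bar w+O(1/n)\}I_q\otimes\Gamma,\qquad \mathbb E\|G-\mathbb EG\|_{\rm F}^2\le C(m/n)^2\|V\|_{\rm F}^2=o(1/m).$$

Thus, w.h.p., $G\ge cI$ on the subspace where every $\theta_j\perp\mathbf 1$, and for all real $u_j$

$$\|(G-\bar wI)(u_j\theta_j^*)_{j\le q}\|\le Cm^{-1/2}\max_j|u_j| .\tag{8}$$

The vector $\bar w(1-c_j)\theta_j^*$ is a subgradient of $a_j\|\cdot\|$ at $c_j\theta_j^*$. So $\tilde Q/(2n)$, as a function of $\theta$, has at $(c_j\theta_j^*)_{j\le q}$ the subgradient

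$$-(G-\bar wI)\big((1-c_j)\theta_j^*\big)_{j\le q}-\Lambda^{-1}\mathbb B_*'\{z^\circ+V(\mathbf f-\mathbb B_*\beta^*)\}.$$

Its norm is at most $C\chi$, by inequalities (6) and (8), lemma 3 and $1-c_j\le C\bar a$. Strong convexity gives uniqueness and part (a). Part (b) follows by inequality (6).

If $\tilde\beta_j\neq0$, then $a_j=\|\mathbb B_j'\tilde v\|/\Lambda=\bar w(1-c_j)\|\theta_j^*\|+o(1)$, which gives part (c).

Finally, $V\mathbf f_j$ has bounded co-ordinates and is independent of the null covariates. By lemma 2, w.h.p.

$$N(V\mathbf f_j)\le C\kappa\Lambda.\tag{9}$$

Inequality (6) gives $N(\mathbf e)\le C\Lambda\sqrt{1+\xi}\,\chi$. Since $(1+\xi)/m\to0$ and $(1+\xi)m/n\le(m+L)/n$, part (d) follows. ∎

The last lemma shows that, even when null components are selected, none of them is large.

*Lemma 5.* If $a>0$ is constant and $\Lambda\le L\le\Lambda\log m$, then w.h.p. every GL solution has $\max_{j>q}\|\hat\theta_j\|\le Cm^{-1/7}$.

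*Proof.* Put $\eta=m^{-1/7}$, $\varrho=m^{-1/6}$ and $T=\log^2n$. The matrix

$$V^+=\Sigma_{\rm W}-\Sigma_{\rm W}\mathbf 1\mathbf 1'\Sigma_{\rm W}/(\mathbf 1'\Sigma_{\rm W}\mathbf 1)$$

is non-negative definite with bounded absolute row sums, and it satisfies $VV^+=\Pi$ and $V^+\mathbf 1=0$. Let $D(v)=2v'\Pi Y-v'V^+v$. For every $v$,

$$Q(\hat\beta)\ge D(v)+2\sum_j\big(a\Lambda\|\hat\beta_j\|-v'\Pi\mathbb B_j\hat\beta_j\big),\tag{10}$$

because the difference between the two sides is $\|Y-\mathbb B\hat\beta-V^+v\|_V^2$. In particular $Q(\hat\beta)=D(\hat v)$. By lemma 3, w.h.p.,

$$D(v)\ge D(v+w)-CT\|w\|_1\qquad\text{whenever }\|v\|_\infty\le T.\tag{11}$$

Also $Q(\hat\beta)\le Q(0)\le Cn$, since $\epsilon'V\epsilon=z'V^+z$. Hence $\|\hat v\|\le C\sqrt n$ and $\sum_j\|\hat\theta_j\|\le C$.

*Step 1: a nearly optimal dual vector that is independent of the null covariates.* Condition (7) and lemma 1, part (b), give $\Psi_L(\hat v)\le(1+2\eta)a\Lambda$.

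Apply lemma 2, part (c), to $\pm\hat v$, with $x=k/2$ and $\zeta=1/(2p)$. It shows that any $\lceil\Lambda/\log n\rceil$ co-ordinates of $\hat v$ have absolute sum at most $C\Lambda$. So fewer than that number exceed $T$ in absolute value. Let $w$ consist of those large co-ordinates and put $v^1=\hat v-w$. Then $\|w\|_1\le C\Lambda$ and, for $j\le q$,

$$\|\mathbb B_j'v^1\|^2\le\|\mathbb B_j'\hat v\|^2+2\|\mathbb B_j'v^1\|_\infty\|\mathbb B_j'w\|_1\le a^2\Lambda^2+CT(n/m)\Lambda .$$

Consequently $v^1$ belongs to the compact convex set

$$\mathcal K=\Big\{v:\ \|v\|_\infty\le T,\ \ |\mathbf 1'v|\le\eta n,\ \ \max\big\{\Psi_L(v),\max_{j\le q}\|\mathbb B_j'v\|\big\}\le(1+2\eta)a\Lambda\Big\}.$$

Let $v^*$ be the maximizer of $D$ over $\mathcal K$ of least norm. Neither $D$ nor $\mathcal K$ involves the null covariates, so $v^*$ is independent of them. By inequality (11),

$$D(v^*)\ge D(v^1)\ge Q(\hat\beta)-\eta n.$$

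*Step 2: the null scores of $v^*$.* Condition on $v^*$. Let $\mathcal N$ be a $1/n$-net of at most $(3n)^m$ unit vectors in $\mathbb R^m$, and put $x=L+m\log(9n)=\{1+o(\eta)\}L$. We claim that w.h.p., for all $j>q$ and $b\in\mathcal N$, the variables $y_i=v_i^*h_b(X_{ij})$ satisfy

$$\#\{i:|y_i|>\varrho\}\le CL,\qquad\sum_iy_i1(|y_i|\le\varrho)\le\eta\Lambda,\qquad\sum_iy_i1(y_i\ge-\varrho)\le(1+3\eta)a\Lambda.\tag{12}$$

It suffices that each inequality fails with probability at most $e^{-x}$ for fixed $j$ and $b$.

We have $\mathbb Ey_i=0$ and $\mathbb Ey_i^2\le CT^2/m$. Thus $\pi_i=\mathbb P(|y_i|>\varrho)\le CT^2m^{-2/3}$ and $\sum_i\pi_i=o(\eta L)$. Bernstein's inequality gives the first claim. It also bounds the second sum by

$$CT^2n/(m\varrho)+CT\sqrt{xn/m}+C\varrho x=o(\eta\Lambda).$$

Suppose that the third claim fails with probability greater than $e^{-x}$. As in lemma 1, the marginal laws $\nu_i$ of the $X_{ij}$ given failure have $\sum_i\mathrm{KL}(\nu_i)\le x$. Let $F_i=\{u:v_i^*h_b(u)\ge-\varrho\}$ and define

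$$\nu_i'=\nu_i(\cdot\cap F_i)+\nu_i(F_i^{\rm c})\,\text{uniform}.$$

Convexity and the chain rule give

$$\mathrm{KL}(\nu_i')\le\nu_i(F_i)\,\mathrm{KL}\{\nu_i(\cdot\mid F_i)\}\le\mathrm{KL}(\nu_i)+\log(1/|F_i|)\le\mathrm{KL}(\nu_i)+2\pi_i .$$

So $\sum_i\mathrm{KL}(\nu_i')\le\{1+o(\eta)\}L$. The mean of the third sum given failure is

$$\sum_iv_i^*\int h_b\,d\nu_i'\le\{1+o(\eta)\}\Psi_L(v^*)\le(1+3\eta)a\Lambda,$$

which is a contradiction.

*Step 3: deleting the sites on which one null component relies.* For each $j>q$ with $\hat\beta_j\ne0$, choose $b_j\in\mathcal N$ within $1/n$ of $\hat\beta_j/\|\hat\beta_j\|$, and put $y_{ij}=v_i^*h_{b_j}(X_{ij})$. Fix one such index $j_0$. Let $I=\{i:|y_{ij_0}|>\varrho\}$, and let $v$ be $v^*$ with the co-ordinates in $I$ set to 0.

Since $|I|\le CL$, inequality (11) gives $D(v)\ge Q(\hat\beta)-2\eta n$, and $|\mathbf 1'v|\le2\eta n$. By inequalities (6) and (12),

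$$\begin{aligned}\|\mathbb B_j'v\|&\le(1+2\eta)a\Lambda+CT\sqrt{nL/m}\le(a+C\eta)\Lambda&&(j\le q),\\ v'\mathbb B_jb_j&\le\sum_iy_{ij}1(y_{ij}\ge-\varrho)+\varrho|I|\le(a+C\eta)\Lambda&&(j>q),\\ v'\mathbb B_{j_0}b_{j_0}&\le\eta\Lambda .\end{aligned}$$

Replacing $b_j$ by $\hat\beta_j/\|\hat\beta_j\|$ costs at most $2T$. Replacing $v$ by $\Pi v$ costs at most $C\eta\Lambda$, because $\max_j\|\mathbb B_j'\mathbf 1\|\le C\Lambda$ by inequality (6) and lemma 2. Since $\Lambda\sqrt m=n$, inequality (10) now yields

$$2\eta n\ge2an\|\hat\theta_{j_0}\|-C\eta n\sum_j\|\hat\theta_j\|.$$

Hence $\|\hat\theta_{j_0}\|\le C\eta$. ∎

### A.1. Proof of theorem 1

For any constant $\delta_0\in(0,1]$ we can write $z=z^\circ+d$, with $z^\circ$ as in lemma 4, so that w.h.p.

$$N(z^\circ)\le Cr_n\Lambda,\qquad\delta:=\|d\|/\sqrt n\le\delta_0\min(1,r_n)^2.\tag{13}$$

Here $C$ depends on $\delta_0$. There are two cases.

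- If $\xi\le m^{1/4}$, then $1/\omega\ge\xi$ and $t_*^2=\ell$. Take $z^\circ=z$ and use lemmas 2 and 3.
- If $\xi>m^{1/4}$, then $t_*^2\asymp\log(e+1/\omega)$. Clip the co-ordinates of $z$ to $[-t,t]$, where $t$ is a large constant multiple of $t_*$, and centre the result to obtain $z^\circ$. Lemma 2 and expression (5) bound $N(z^\circ)$. Lemma 3 gives $\delta^2\le C\exp\{-t^2/(2A^2)\}\le\delta_0^2\min(1,\omega)^4$.

#### A.1.1. Part (a)

Take $\delta_0=1$ and all $a_j=a$. For $K$ large, lemma 4, part (d), gives $N(\tilde v)\le a\Lambda/2$. Up to a constant, $Q(\beta)=\tilde Q(\beta)-2d'\mathbb B\beta$. Expand $Q(\hat\beta)\le Q(\tilde\beta)$ and use the optimality of $\tilde\beta$ for $j\le q$. This gives

$$\|\mathbb B(\hat\beta-\tilde\beta)\|_V^2+a\Lambda\sum_{j>q}\|\hat\beta_j\|\le2d'\mathbb B(\hat\beta-\tilde\beta).$$

As $d\perp\mathbf 1$, it follows that

$$\|\mathbb B(\hat\beta-\tilde\beta)\|_V\le C\sqrt n\,\delta,\qquad\|\hat v-\tilde v\|\le C\sqrt n\,\delta,\qquad\sum_{j>q}\|\hat\theta_j\|\le C\delta^2/a.\tag{14}$$

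It remains to bound $\Delta_j=\hat\theta_j-\tilde\theta_j$ for $j\le q$. Put $\hat g_j=\mathbb B_j'\hat v/(a\Lambda)$ and $\tilde g_j=\mathbb B_j'\tilde v/(a\Lambda)$. Then

$$\|\hat g_j-\tilde g_j\|\le C\delta/a\le Ca/K^2.$$

Since $c_j\ge\frac12-o(1)$, lemma 4 gives $\tilde g_j=\theta_j^*/\|\theta_j^*\|+o(1)$. Thus $\theta_j^{*\prime}\hat g_j\ge\|\theta_j^*\|/2$ for $K$ large. By condition (7),

$$\Delta_j=(\|\hat\theta_j\|-\|\tilde\theta_j\|)\hat g_j+\|\tilde\theta_j\|(\hat g_j-\tilde g_j),$$

and so $\|\Delta_j\|\le C|\theta_j^{*\prime}\Delta_j|+C\delta/a$.

Next, inequalities (8), (9) and (14) give, with $\Delta=(\Delta_j)_{j\le q}$,

$$n^{-1}\mathbf f_j'V\mathbb B(\hat\beta-\tilde\beta)=\bar w\,\theta_j^{*\prime}\Delta_j+o(\|\Delta\|)+O(\delta^2/a).$$

The left-hand side is $O(\delta)$. Therefore $\|\Delta\|\le C\delta/a\le Ca/K^2$, with $C$ independent of $K$. Combine this with inequalities (14), lemma 4 and $1-c_j+\chi\le Ca$. We obtain $R+S\le Ca$ and, for $K$ large, $\|\hat\theta_j\|\ge\|f_j\|_2/4$ for $j\le q$. Since $\|\hat f_j\|_2\asymp\|\hat\theta_j\|$, this proves part (a).

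#### A.1.2. Part (b)

Let $u=\Pi(\mathbb B\hat\beta-\mathbf f)$, so that $\hat v=z-Vu$. To bound $R$ we may assume that it is below a small constant.

*Bias.* Put $s=\sum_j\|\hat\theta_j\|$. By inequalities (6) and (9), $\max_j\|\mathbb B_j'V\mathbf f\|\le C\Lambda$. Thus, w.h.p.,

$$cn\le\mathbf f'V\mathbf f=\mathbf f'V\mathbb B\hat\beta-\mathbf f'Vu\le Cn(s+R),$$

and so $s\ge c$. Conditioning on $z$ shows that $|z'\mathbf f|\le\sqrt n\log n$ w.h.p. Condition (7) now gives

$$ans=\hat v'\mathbb B\hat\beta=\hat v'u-u'V\mathbf f+z'\mathbf f\le CnR+\sqrt n\log n.$$

Hence $a\le CR+o(\sqrt{m/n})$. Also $c\sqrt n\le\|\mathbb B_1'z\|\le(a+CR)\Lambda$. Together these give

$$R\ge c\,(a+\sqrt{m/n}).\tag{15}$$

This proves the bound on $R$ when $L\le m$.

*Noise.* Let $L>m$. Lemma 1, part (b), with $\eta=\frac12$, and inequality (15) give

$$\Psi_L(\hat v)\le2a\Lambda+C\sqrt n\le C\Lambda R.\tag{16}$$

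Let $t$ be a small constant multiple of $t_*$. Note that

$$e^{t_*^2}=e+\min(\xi,1/\omega)\le e+m^{1/4}\sqrt\ell .$$

So lemma 3, parts (a) and (c), show that w.h.p. at least $k_0=cne^{-t_*^2}$ co-ordinates of $z$ exceed $2t$.

If $\|Vu\|^2\ge k_0t^2/2$, then $R\ge ct_*e^{-t_*^2/2}\ge c\,r_n$. The last step uses expression (5) and $e^{-t_*^2}\ge c\omega$.

Otherwise $k\ge k_0/2$ co-ordinates of $\hat v$ exceed $t$. Apply lemma 2, part (c), with $\zeta=1/(2p)$ and a small constant $c'$.

- If $\xi\le1$, then $k\asymp n$, and $x=c'\sqrt{Ln/m}$ is admissible because $\log(1+y)\le y$.
- If $\xi>1$, then $x=c'L/\ell=c'\omega\Lambda$ is admissible because $k\ge c\omega n$ and $xm/k\le Ce^{2\ell}$.

In both cases $\Psi_L(\hat v)\ge cxt\ge c\Lambda r_n$. Inequality (16) then gives $R\ge c\,r_n$. This completes the bound on $R$. In particular $r_n\le CR$ for all $a>0$, with a constant that does not involve $\delta_0$.

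*Component error.* We no longer assume that $R$ is small. Put $S'=S+\sqrt{m/n}$ and $u_0=\Pi\sum_{j>q}\mathbb B_j\hat\beta_j$. Stability of the basis and inequality (6) give

$$\|u-u_0\|\le C\sqrt nS',\qquad\sum_{j>q}\|\hat\theta_j\|\le CS.$$

Condition (7) gives $\hat v'u_0\ge0$. Therefore, by expression (13),

$$cnR^2\le u'V(u-u_0)+(z-\hat v)'u_0\le CnRS'+Cnr_nS+n\delta(R+CS').$$

Since $\delta\le\delta_0r_n$, a small choice of $\delta_0$ absorbs the term $n\delta R$ into the left-hand side. Thus $R\le CS'$, which proves the bound on $S$. ∎

### A.2. Proof of theorem 2

We use lemma 4 with $z^\circ=z$ and all $a_j=a$. By lemma 3, $c\le\sigma_-\le\sigma_+\le C$.

#### A.2.1. Part (a)

Here $\kappa\to0$. The co-ordinates of $z$ with $\sigma_i>\sigma_+$ have expected absolute sum $O(\Lambda/\log n)$. They therefore contribute $o_p(\Lambda)$ to $N(z)$.

For the other co-ordinates take $\zeta=\delta/4$ and $\alpha=(1-\zeta)\sqrt{\log m}/\sigma_+$. Then $\mathbb E\,\phi(\alpha H|z_i|)\le2m^{(1-\zeta)/2}$, so their sum divided by $m$ is $o_p(\Lambda)$. Lemma 1, part (a), with $\eta=1/n$, and lemma 2, part (a), give

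$$N(z)\le L/\alpha+o_p(\Lambda)\le\{(1-3\delta/4)a_*+o_p(1)\}\Lambda .$$

By lemma 4, part (d), $N(\tilde v)<a\Lambda$ w.h.p. Hence $\tilde\beta$ is the unique GL solution. Its first $q$ blocks are non-zero because $c_j\ge\delta/2-o(1)$.

#### A.2.2. Part (b)

Suppose that a GL solution selects exactly $\{1,\ldots,q\}$. It then equals $\tilde\beta$. By condition (7) and lemma 4, part (c),

$$N(\tilde v)\le a\Lambda\le\{a_*+o(1)\}\Lambda.\tag{17}$$

We show that w.h.p. this fails for all $a>0$. Neither $\tilde v$ nor parts (a)–(c) of lemma 4 involve the null covariates. We may therefore discard some of them and assume that $L\sim(1+\delta)(a_*/\sigma_-)\Lambda\sqrt{\log m}$.

Fix a small $\zeta>0$ and put $t=(1-\zeta)\sigma_-\sqrt{\log m}$. Then

$$\sum_i\mathbb P(z_i\ge t+1)\ge\frac n{\log n}\,m^{-(1-\zeta)^2/2-o(1)}\ge\Lambda m^{\zeta/2}.$$

In lemma 4, part (b), the middle term has bounded co-ordinates and $\|\mathbf e\|^2\le Cn/m$. So lemma 3, part (c), shows that w.h.p., for every $a$, the vector $\tilde v$ has $k\ge\Lambda m^{\zeta/2}/4$ co-ordinates exceeding $t-C$.

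The value $x=L/\log m=o(k)$ is admissible in lemma 2, part (c). Lemma 1, part (b), with $\eta=\zeta$ then gives

$$N(\tilde v)\ge\{(1-\zeta)^2(1-p\zeta)(1+\delta)a_*-o(1)\}\Lambda.$$

For small $\zeta$ this contradicts inequality (17). ∎

### A.3. Proof of theorem 3

Apply theorem 1 with $C_0=1$. Since $\omega\le2c_0$, a small choice of $c_0\le1$ ensures that $Kr_n\le a$. Hence $\min_{j\le q}\|\hat\theta_j\|\ge c$ w.h.p.

We also have $\max_{j>q}\|\hat\theta_j\|\le Cm^{-1/7}$ w.h.p. For $L\ge\Lambda$ this is lemma 5. For $L<\Lambda$, lemmas 2–4 with $z^\circ=z$ give $N(\tilde v)=o(\Lambda)$, so all the null blocks vanish.

The second step has penalty levels $a_j=1/(\|\hat\theta_j\|\log n)$. Thus

$$\max_{j\le q}a_j\le C/\log n,\qquad\min_{j>q}a_j\ge cm^{1/7}/\log n .$$

Lemma 4 is uniform in the levels, so it applies to these random values, with $z^\circ=z$. It gives $c_j\to1$, and hence $\tilde\beta_j\ne0$ for $j\le q$. With lemma 2 it also gives

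$$N(\tilde v)\le C\Lambda\sqrt{\log m}<\Lambda\min_{j>q}a_j .$$

By condition (7), $\tilde\beta$ is the unique AGL solution. ∎

### A.4. Proof of theorem 4

Let $\mathbb A_j$ be the uncentred matrix with rows $B(X_{ij})'$. For $v\perp\mathbf 1$ we have $\mathbb B_j'v=\mathbb A_j'v$. We show that w.h.p.

$$\max_{j\le q}\|\mathbb A_j'v\|<\max_{j>q}\|\mathbb A_j'v\|\qquad\text{for all }v\ne0.\tag{18}$$

This event involves only the covariates, and it implies the theorem. Indeed, $\hat v\perp\mathbf 1$ for any response and weight. If $\hat\beta_j\ne0$ for some $j\le q$, then $\|\mathbb A_j'\hat v\|=\lambda/2>0$. By inequality (18) some null covariate would then violate condition (7).

*The first $q$ covariates.* W.h.p. all their values lie at distance at least $n^{-2}$ from every knot. At such a point the B-spline recursion shows that each of the $p+1\ge2$ non-zero B-splines is at least $\delta=n^{-2p}$. Hence

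$$\|B(X_{ij})\|\le\{\max_lB_l(X_{ij})\}^{1/2}\le1-\delta/2.$$

The number of observations in each support is stochastically dominated by a binomial variable with mean $Cn/m$. So there is an integer $k\asymp\Lambda$ such that w.h.p. $\|\mathbb A_j'\mathbf 1\|\le k/2$ for all $j\le q$. The entries of $\mathbb A_j$ are non-negative, so for every set $I$ of sites

$$\|\mathbb A_j'1_I\|\le(1-\delta/2)\min(|I|,k).$$

For $y\ge0$, let $\operatorname{top}(y)$ be the sum of its $k$ largest entries. Integrating over the level sets of $y$ gives $\|\mathbb A_j'y\|\le(1-\delta/2)\operatorname{top}(y)$. Split $v=v^+-v^-$ into its positive and negative parts. The vectors $\mathbb A_j'v^+$ and $\mathbb A_j'v^-$ have a non-negative inner product, so

$$\|\mathbb A_j'v\|\le(1-\delta/2)\{\operatorname{top}(v^+)^2+\operatorname{top}(v^-)^2\}^{1/2},\qquad j\le q.\tag{19}$$

*The null covariates.* Let $I_+$ and $I_-$ be disjoint sets of at most $k$ sites each, and put $h=\delta/(4pm)$. Say that a covariate *realizes* this pair if its values lie

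- in $[0,h]$ on $I_+$,
- in $[1-h,1]$ on $I_-$, and
- outside the supports of $B_1$ and $B_m$ at all other sites.

Each null covariate does so with probability at least

$$(h/M)^{2k}(1-C/m)^n\ge\exp(-C\Lambda\log m).$$

If $C_1$ is large, the probability that no null covariate realizes a given pair is at most $\exp(-n^2)$. There are at most $3^n$ pairs, so w.h.p. all of them are realized.

Given $v\ne0$, let $I_\pm$ hold the $k$ largest non-zero entries of $v^\pm$, or all of them if there are fewer. Let $j>q$ realize this pair. We have $B_1\ge1-\delta/4$ on $[0,h]$, and likewise for $B_m$ on $[1-h,1]$. The first and last co-ordinates of $\mathbb A_j'v$ therefore give

$$\|\mathbb A_j'v\|\ge(1-\delta/4)\{\operatorname{top}(v^+)^2+\operatorname{top}(v^-)^2\}^{1/2}.$$

Comparison with inequality (19) proves inequality (18). ∎
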